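\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Proposition}[Th]{Proposition}
\newtheorem{Corollary}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\newtheorem{ex}[Th]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\W}{W}
\DeclareMathOperator{\ann}{Ann}
\DeclareMathOperator{\Hom}{Hom}

\title{Exact linear modeling with coefficients of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most powerful model of a nonzero scalar polynomial signal by linear
differential equations with constant coefficients contains all derivatives of
the signal. With polynomial coefficients, only its scalar multiples remain. We
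ask which degree of the coefficients is needed for this. For a signal of degree
$D$, degree $\lceil D/2\rceil$ suffices. Linear growth cannot be avoided, even
in two variables: we construct signals of degree at most $18d$ for which degree
$d$ is not enough. Generic signals need much less. For a fixed number $n\ge2$ of
variables, large $D$ and a generic signal, we determine the least degree up to
an error of one. It equals $c_nD^{(n-1)/(2n-1)}+O(1)$ with an explicit constant
$c_n$. The same results hold for difference equations over $\C$. We also obtain
a plane curve singularity of multiplicity $16d$ whose equation does not lie in
the ideal generated by its derivatives of orders $1,\dots,d$.
\end{abstract}

Key words: linear exact modeling, Weyl algebra, annihilator, degree bound,
inverse system, Jacobian ideal.

MSC 2020 classification: 16S32, 13N10, 93B25, 93B30.

\tableofcontents

\section{Introduction}

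A model of observed data should contain the data and as few other trajectories
as its model class permits. For linear equations with constant coefficients,
this principle leads to the most powerful unfalsified model (MPUM). It was
studied for one-dimensional behaviors in \cite{AW}, and for multidimensional
ones in \cite{Z1,Z2}. The MPUM of a polynomial $p$ is spanned by $p$ and all its
derivatives, so most of its trajectories have never been observed.

Schindelar, Levandovskyy and Zerz \cite{SLZ} admit polynomial coefficients. They
prove that the resulting variant model (VMPUM) of $p\neq0$ is just $\C p$. This
gain in precision is paid for by a more complicated dependence of the equations
on the independent variables. In the present paper, we measure this price by the
degree of the coefficients.

To make this precise, let $A=\C[t_1,\dots,t_n]$, let
$\W_n=A\langle\partial_1,\dots,\partial_n\rangle$ be the Weyl algebra, and write
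$\bullet$ for its action on functions. Put
\[
F_d=\operatorname{span}_\C\{\,t^\alpha\partial^\beta \mid |\alpha|\le d\,\}.
\]
Thus the coefficients have degree at most $d$, while the order is arbitrary. For
$0\ne p\in A$ with annihilator $\ann(p)\subseteq\W_n$, the behavior
\[
\B^d_p=\{\,w\in\mathcal C^\infty(\R^n,\C)\mid P\bullet w=0
\text{ for all }P\in F_d\cap\ann(p)\,\}
\]
is the most powerful unfalsified model of $p$ by equations from $F_d$. These
models form a descending chain from the MPUM $\B^0_p$ to the VMPUM $\C p$. We
call
\[
\delta(p)=\min\{\,d\mid \B^d_p=\C p\,\}
\]
the \textbf{degree of variance} of $p$. It is also the least $d$ such that
$\ann(p)$ is generated by elements of $F_d$ (Proposition~\ref{generation}). How
large is $\delta(p)$, and which unobserved trajectories are left when
$d<\delta(p)$?

\begin{ex}\label{motivating}
For the signals $t$ and $t_1^3-t_2^2$, the differential equations found in
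\cite{SLZ} have coefficients of degree at most one. This is typical of signals
in one variable and of quasi-homogeneous signals. But consider
\[
p=t_1^5+t_1^2t_2^2+t_2^5 .
\]
Every equation with affine coefficients that is satisfied by $p$, whatever its
order, is satisfied by the constant function $1$ as well. Here $\delta(p)=2$; see
Example~\ref{verify}.
\end{ex}

One might hope for a bound on $\delta(p)$ that depends only on $n$. We show that
there is none for $n\ge2$, and that the worst case and the generic case are far
apart.
\begin{enumerate}
\item Every $p$ of degree $D$ satisfies $\delta(p)\le\lceil D/2\rceil$
(Theorem~\ref{upper}). For every $d\ge1$, there is a polynomial in two variables
of degree at most $18d$ with $\delta(p)>d$ (Theorem~\ref{lower}).
\item For fixed $n\ge2$, large $D$ and generic $p$ of degree $D$, the number
$\delta(p)$ is one of two explicit consecutive integers, and
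\[
\delta(p)=\Bigl((2n-1)\,(n-1)!\,(D/2)^{n-1}\Bigr)^{\frac1{2n-1}}+O(1)
\]
(Corollary~\ref{threshold}). In two variables, this is $(3D/2)^{1/3}+O(1)$. More
generally, for a range of $d$ and $k$, Theorem~\ref{generic} locates up to one
step the place in the chain where the polynomials of degree $k$ disappear.
\end{enumerate}

Annihilators have previously been truncated by the \emph{order} of the
operators; see \cite[Section 8.1]{ABLMS} and \cite{CL}. In one variable, the
trade-off between order and degree of a single operator is studied in
\cite{CJKS}. The results closest to ours belong to the theory of Macaulay's
inverse systems, and concern $d\le1$. For generic $p$, the space $F_0\bullet p$
is described by Iarrobino's compressed algebras \cite{Ia}. The space
$F_1\bullet p$ is essentially the tangent space to the isomorphism class of the
apolar algebra of $p$. Jelisiejew \cite{Je} describes this tangent space, and
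shows that a general apolar algebra is not isomorphic to its associated graded
algebra outside an explicit list of pairs $(n,D)$. For forms $p$, the homogeneous
parts of $F_d\bullet p$ are spaces of shifted partial derivatives in the sense of
Kayal \cite{Ka}. We know of no earlier lower bound on $\delta(p)$ that grows with
$D$.

Our question is also related to Jacobian ideals. A germ $g\in\C\{x,y\}$ with
$g(0)=0$ need not lie in the ideal $(g_x,g_y)$ \cite{Re,Sa}, although $g^2$ always
does \cite{BS}. Corollary~\ref{jacobian} shows that adding the higher derivatives
up to a fixed order does not repair this.

\section{Models of bounded degree}

We write $A_j$ for the space of forms of degree $j$, and use $A_{\le j}$ and
$A_{<j}$ accordingly, with $A_{<0}=0$. The homogeneous components of $p$ are
denoted by $p_j$. We have $F_0=\C[\partial]$ and $F_dF_e\subseteq F_{d+e}$. Let
$\theta_i=t_i\partial_i$ and $E=\theta_1+\dots+\theta_n$. For a given degree $D$,
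put
\[
b_0(E)=1,\qquad b_j(E)=(E-D)(E-D+1)\cdots(E-D+j-1)\in F_j .
\]
The operator $b_j(E)$ annihilates $A_D,\dots,A_{D-j+1}$, and acts on every other
$A_i$ by a nonzero scalar.

\subsection{A commutative description}

For a polynomial $g\in\C[\partial]$, let $g^{(\gamma)}$ be its partial derivative
of multi-index $\gamma$ with respect to the indeterminates
$\partial_1,\dots,\partial_n$. The Leibniz rule reads
\begin{equation}\label{leibniz}
g\,t^\alpha=\sum_{\gamma\le\alpha}\binom{\alpha}{\gamma}\,
t^{\alpha-\gamma}g^{(\gamma)} .
\end{equation}
For $d=1$, the following duality argument is close to
\cite[Proposition 2.18]{Je}.

\begin{Proposition}\label{description}
The set
\[
G_d=\{\,g\in\C[\partial]\mid g^{(\gamma)}\bullet p=0
\text{ for }1\le|\gamma|\le d\,\}
\]
is a subalgebra of $\C[\partial]$, and $\B^d_p=G_d\bullet p$.
\end{Proposition}

\begin{proof}
The first claim follows from the product rule. If $g\in G_d$, then
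\eqref{leibniz} gives $gP\bullet p=Pg\bullet p$ for all $P\in F_d$. Hence
$g\bullet p\in\B^d_p$.

Conversely, let $q\in\B^d_p$ and $D=\deg p$. All $\partial^\beta$ with
$|\beta|=D+1$ annihilate $q$, so $q\in A_{\le D}$. The linear form
$P\bullet p\mapsto(P\bullet q)(0)$ is well defined on the finite-dimensional
space $F_d\bullet p$. It can therefore be written as $v\mapsto(g\bullet v)(0)$
with $g\in\C[\partial]$. Replacing $P$ by $\partial^\beta P$ and comparing Taylor
coefficients, we get $gP\bullet p=P\bullet q$ for all $P\in F_d$. In particular,
$q=g\bullet p$ and $gt^\alpha\bullet p=t^\alpha g\bullet p$ for $|\alpha|\le d$.
Now \eqref{leibniz} and induction on $|\alpha|$ show that $g\in G_d$.
\end{proof}

Terms of $g$ of degree greater than $D+d$ play no role, so $\B^d_p$ can be
computed by linear algebra.

\begin{ex}\label{verify}
\begin{enumerate}
\item For $n=1$, the condition $g'\bullet p=0$ means that $\partial^{D+1}$ divides
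$g'$. Then $g\bullet p=g(0)p$, and thus $\delta(p)\le1$.
\item If $p$ is quasi-homogeneous with positive weights, then the only elements
of $\C[\partial]\bullet p$ that satisfy its Euler equation are the multiples of
$p$. Again $\delta(p)\le1$.
\item Let $p$ be as in Example~\ref{motivating}. The operator
$g=\partial_1^5-75\,\partial_1^2\partial_2^2+\partial_2^5$ belongs to $G_1$, and
$g\bullet p=-60$. Hence $1\in\B^1_p$. On the other hand, $(E-4)(E-5)\in F_2$
annihilates $p$, and its kernel in $\C[\partial]\bullet p$ is $\C p$.
\end{enumerate}
\end{ex}

\subsection{Structural properties}

\begin{Proposition}\label{generation}
Let $I_d$ be the left ideal generated by $F_d\cap\ann(p)$. Then
$\W_n/I_d\cong A^r$ with $r=\dim_\C\B^d_p$. In particular, $I_d=\ann(p)$ if and
only if $d\ge\delta(p)$.
\end{Proposition}

\begin{proof}
The ideal $I_d$ contains a power of every $\partial_i$, so the $\partial_i$ act
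locally nilpotently on $\W_n/I_d$. A $\W_n$-module with this property is a direct
sum of copies of $A$. This is Kashiwara's theorem for a point
\cite[Chapter 17]{Co}, with the roles of $t$ and $\partial$ exchanged. The number
of copies is $r$, because $\Hom_{\W_n}(\W_n/I_d,A)\cong\B^d_p$ and
$\Hom_{\W_n}(A,A)=\C$. The last claim follows since $\W_n/\ann(p)\cong A$ is
simple.
\end{proof}

\begin{Th}\label{upper}
Every nonzero $p\in A$ of degree $D$ satisfies $\delta(p)\le\lceil D/2\rceil$.
\end{Th}

\begin{proof}
Let $d=\lceil D/2\rceil$ and $q\in\B^d_p$. Choose $g_0\in\C[\partial]$ with
$g_0\bullet p=1$. All $\partial_ig_0$ annihilate $p$, so $g_0\bullet q$ is
constant. After subtracting a multiple of $p$ from $q$, we may assume that
$g_0\bullet q=0$.

If $P\in F_d$ and $v=P\bullet p\in A_{\le d}$, then $P-vg_0\in F_d\cap\ann(p)$,
and hence $P\bullet q=0$. This applies to $P=\partial^\beta$ with $|\beta|=D-d$,
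which gives $q\in A_{<D-d}$. It also applies to $P=b_d(E)$, since $D-d\le d$. But
$b_d(E)$ is injective on $A_{<D-d}$. Thus $q=0$.
\end{proof}

\section{Signals with a large degree of variance}

We now show that Theorem~\ref{upper} is optimal up to a constant factor.

\begin{Th}\label{lower}
Let $n\ge2$ and $d\ge1$. There is a nonzero $p\in\Q[t_1,t_2]\subseteq A$ of degree
at most $18d$ such that $\delta(p)>d$.
\end{Th}

We will construct $p$ together with an element $g$ of $G_d$. After a monomial
change of variables, $g$ is a product of two truncated incomplete gamma
functions. We begin with the facts needed in one variable.

On Laurent series in a variable $Z$, let $\vartheta\varphi=Z\varphi'$, and let
$[Z^i]\varphi$ be the coefficient of $Z^i$. For $m\ge1$, put
\[
\Gamma_m(Z)=\sum_{i\ge0}\frac{Z^{m+i}}{(m+i)\,i!},
\qquad\text{so that}\qquad \vartheta\Gamma_m=Z^me^Z .
\]
By induction on $j$,
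\begin{equation}\label{gamma1}
e^{-Z}\vartheta^j\Gamma_m\in\operatorname{span}\{Z^m,\dots,Z^{m+j-1}\}
\qquad\text{for }j\ge1 .
\end{equation}
The series $e^{-Z}\Gamma_m$ solves $(\vartheta+Z)\varphi=Z^m$, and therefore
\begin{equation}\label{gamma2}
e^{-Z}\Gamma_m=\sum_{i\ge0}f_{m,i}Z^{m+i},\qquad
f_{m,i}=\frac{(-1)^i}{m(m+1)\cdots(m+i)} .
\end{equation}
By Lagrange interpolation, there are $w_{6d},\dots,w_{11d}\in\Q$ such that
$\sum_iw_i\,\pi(i)=\pi(-19d)$ for all polynomials $\pi$ of degree at most $5d$.
We set $G=\Gamma_{16d}(X)$ and $H=\Gamma_{19d}(Y)$, and we define linear forms on
$\C((X))$ and on $\C((Y))$ by
\[
\lambda_1(\varphi)=[X^{18d}]\,e^{-X}\varphi,\qquad
\lambda_2(\varphi)=\sum_{i=6d}^{11d}\frac{w_i}{f_{19d,i}}\,
[Y^{19d+i}]\,e^{-Y}\varphi .
\]
They vanish on series of order greater than $18d$ and $30d$, respectively.

\begin{Lemma}\label{onevariable}
We have $\lambda_1(G)\ne0$ and $\lambda_2(H)=1$. For integers $u$ and $v$, the
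following holds.
\begin{enumerate}
\item[(i)] $\lambda_1(X^u\vartheta^iG)=0$ if $u>2d$ and $i\ge0$.
\item[(ii)] $\lambda_1(X^u\vartheta^iG)=0$ if $u\le d$ and $1\le i\le d$.
\item[(iii)] $\lambda_2(Y^v\vartheta^jH)=0$ if $v\le5d$ and $1\le j\le d$.
\item[(iv)] $\lambda_2(Y^vH)=0$ if $1\le v\le5d$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By \eqref{gamma2}, $\lambda_1(G)=f_{16d,2d}\neq0$. The series in (i) has order
greater than $18d$. By \eqref{gamma1}, all exponents of $e^{-X}X^u\vartheta^iG$ in
(ii) are less than $18d$, and all exponents of $e^{-Y}Y^v\vartheta^jH$ in (iii)
are less than $25d$. Finally, for $0\le v\le5d$, formula \eqref{gamma2} yields
\[
\lambda_2(Y^vH)=\sum_{i=6d}^{11d}w_i\,\frac{f_{19d,i-v}}{f_{19d,i}}
=(-1)^v\sum_{i=6d}^{11d}w_i\prod_{l=0}^{v-1}(19d+i-l).
\]
By the choice of the $w_i$, this is $1$ for $v=0$ and $0$ for $v\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
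Write $x=\partial_1$ and $y=\partial_2$, and embed $\C[x,y]$ into
$\C[X^{\pm1},Y^{\pm1}]$ by
\[
x=XY,\qquad y=XY^2 .
\]
The monomial $X^uY^v=x^{2u-v}y^{v-u}$ lies in $\C[x,y]$ if and only if
$u\le v\le2u$, and then its total degree in $x,y$ is $u$.

Let $\widetilde G$ be the part of $G$ with exponents $16d,\dots,19d$, and let
$\widetilde H$ be the part of $H$ with exponents $19d,\dots,32d$. Then
\[
g=\widetilde G(X)\,\widetilde H(Y)
\]
lies in $\Q[x,y]$, and its lowest terms have degree $16d$. Define a linear form by
$\lambda(X^uY^v)=\lambda_1(X^u)\lambda_2(Y^v)$, and put
\[
p=\sum_{a,b\ge0}\lambda(x^ay^b)\,\frac{t_1^at_2^b}{a!\,b!}.
\]
This is a polynomial of degree at most $18d$, and $(f\bullet p)(0)=\lambda(f)$ for
all $f\in\C[x,y]$. We claim that
\begin{equation}\label{claim}
\lambda(g)\ne0,\qquad \lambda(x^ay^bg^{(\gamma)})=0
\quad\text{for }a,b\ge0\text{ and }1\le|\gamma|\le d .
\end{equation}

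The Euler operators of $x$ and $y$ are $2\vartheta_X-\vartheta_Y$ and
$\vartheta_Y-\vartheta_X$. One obtains $x^{\gamma_1}y^{\gamma_2}g^{(\gamma)}$ from
$g$ by applying a polynomial in these operators which has degree $|\gamma|$ and no
constant term. Hence $x^ay^bg^{(\gamma)}$ is a linear combination of the products
\begin{equation}\label{products}
(X^u\vartheta^i\widetilde G)\,(Y^v\vartheta^j\widetilde H),\qquad 1\le i+j\le d,
\end{equation}
where $X^uY^v=x^{a-\gamma_1}y^{b-\gamma_2}$. The exponents satisfy
\[
u\ge-d,\qquad v\ge-2d,\qquad u-d\le v\le 2u+d .
\]
By the first two inequalities, the terms omitted from $G$ and $H$ are moved to
exponents greater than $18d$ and $30d$, respectively. So the value of $\lambda$ on
\eqref{products} is $\lambda_1(X^u\vartheta^iG)\,\lambda_2(Y^v\vartheta^jH)$. In
the same way, $\lambda(g)=\lambda_1(G)\lambda_2(H)\ne0$.

We now apply Lemma~\ref{onevariable}. If $u>2d$, the first factor vanishes by (i).
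Let $u\le2d$, so that $v\le5d$. If $j\ge1$, the second factor vanishes by (iii).
If $j=0$, then $i\ge1$. In this case, either $u\le d$ and (ii) applies, or $u>d$,
hence $v\ge1$, and (iv) applies. This proves \eqref{claim}.

Thus all Taylor coefficients of $g^{(\gamma)}\bullet p$ vanish for
$1\le|\gamma|\le d$, that is, $g\in G_d$. By Proposition~\ref{description}, the
model $\B^d_p$ contains $g\bullet p$. This polynomial is nonzero and has smaller
degree than $p$, so it does not lie in $\C p$.
\end{proof}

\begin{Corollary}\label{jacobian}
For every $d\ge1$, there is a polynomial $g\in\Q[x,y]$ of multiplicity $16d$ at
the origin that does not belong to the ideal of $\C[[x,y]]$ generated by its
partial derivatives of orders $1,\dots,d$.
\end{Corollary}

\begin{proof}
The form $\lambda$ vanishes on $(x,y)^{18d+1}$, so it extends to $\C[[x,y]]$. By
\eqref{claim}, it annihilates the ideal but not $g$.
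\end{proof}

Here, too, the linear growth is optimal: if $g$ has multiplicity $m\ge1$, then one
of its derivatives of order $m$ is a unit.

\section{Rank computations}

\textbf{Assumptions and notations:} In this section and the next, $n\ge2$. A
property holds for \textbf{generic} $p\in A_{\le D}$ if it holds on a nonempty
Zariski open subset. We put
\[
h(j)=\dim A_j=\binom{j+n-1}{n-1}\quad(j\ge0),\qquad h(j)=0\quad(j<0).
\]
The \textbf{weight} of $t^\alpha\partial^\beta$ is $|\alpha|-|\beta|$. Let
$U_{a,b}$ be the span of the $t^\alpha\partial^\beta$ with $|\alpha|=a$ and
$|\beta|=b$. It has dimension $h(a)h(b)$ and is invariant under linear changes of
coordinates.

\begin{Lemma}\label{rank}
If $0\ne P\in U_{a,b}$ and $j\ge b$, then $P$ has rank at least $h(j-b)$ on $A_j$.
\end{Lemma}

\begin{proof}
Let $\sigma(t,\tau)$ arise from the normal form of $P$ by replacing $\partial$
with commuting variables $\tau$. Suppose first that
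$\sigma=(\sum_it_i\tau_i)\,\sigma'$. Then $P$ acts on $A_j$ as $(j-b+1)P'$, where
$P'\in U_{a-1,b-1}$ corresponds to $\sigma'$, and we use induction on $b$.

Otherwise, $\sigma$ does not vanish identically on the irreducible quadric
$\sum_it_i\tau_i=0$. So it is nonzero at a point of this quadric with $t\ne0$ and
$\tau\ne0$. After a linear change of coordinates, this point is $(e_1,e_n)$, which
means that $t_1^a\partial_n^b$ occurs in $P$. Grade $A$ by assigning
$\alpha_1-\alpha_n$ to $t^\alpha$. Then $t_1^a\partial_n^b$ raises the grade by
$a+b$, and all other terms of $P$ raise it by less. Hence the $h(j-b)$ monomials
in $A_j$ that are divisible by $t_n^b$ have linearly independent images.
\end{proof}

The next lemma sorts the operators in $F_d$ by the highest component of $p$ on
which they act.

\begin{Lemma}\label{decomposition}
Let $D\ge d$ and $v\ge d-D$. The part of weight $v$ of $F_d$ equals
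\[
\bigoplus_{a=0}^d U_{a,a-v}\,b_{d-a}(E).
\]
\end{Lemma}

\begin{proof}
That part is $\bigoplus_{a\le d}U_{a,a-v}$, and it contains the displayed
summands. By counting dimensions, it suffices to show that
$\sum_aP_ab_{d-a}(E)=0$ with $P_a\in U_{a,a-v}$ forces all $P_a$ to vanish.
Suppose not, and take the largest $a$ with $P_a\ne0$. On $A_{D-d+a}$, the sum acts
as a nonzero multiple of $P_a$. Since $D-d+a\ge a-v$, this contradicts
Lemma~\ref{rank}.
\end{proof}

For $P_a\in U_{a,l+2a}$, the operator $P_ab_{d-a}(E)$ maps $A_{\le D}$ into
$A_{\le D-d-l}$. The component of degree $D-d-l$ of its value on $p$ is
$P_a\bullet p_{D-d+a}$, up to the nonzero factor $b_{d-a}(D-d+a)$. We are thus led
to the maps
\[
\mu_l:\ V_l=\bigoplus_{a=0}^dU_{a,l+2a}\longrightarrow A_{D-d-l},\qquad
(P_a)\mapsto\sum_{a=0}^dP_a\bullet p_{D-d+a},
\]
for integers $l$. The dimension of $V_l$ is
\begin{equation}\label{Psi}
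\Psi(d,l)=\sum_{a=0}^dh(a)\,h(l+2a).
\end{equation}

\begin{Proposition}\label{genericrank}
Let $D\ge2d+\max\{l,0\}$, and let $V\subseteq V_l$ be a subspace. For generic
$p\in A_{\le D}$,
\[
\dim\mu_l(V)\ge\min\{\dim V,\ h(D-l-2d)\}.
\]
\end{Proposition}

\begin{proof}
Let $r=h(D-l-2d)$. After shrinking $V$, we may assume that $\dim V\le r$, and we
have to prove injectivity on $V$. For fixed $0\ne(P_a)\in V$, the equation
$\sum_aP_a\bullet p_{D-d+a}=0$ imposes at least $r$ independent linear conditions
on $p$, by Lemma~\ref{rank}. So the pairs in $\mathbb P(V)\times A_{\le D}$ that
satisfy it form a variety of dimension at most
$\dim V-1+\dim A_{\le D}-r<\dim A_{\le D}$. Its projection misses a generic $p$.
\end{proof}

For $d=0$, this contains the classical fact \cite{Ia} that, for generic $p$,
\begin{equation}\label{compressed}
g\bullet p_D\ne0\quad\text{for all nonzero forms }g\in\C[\partial]
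\text{ of degree at most }D/2 .
\end{equation}

To pass from injectivity to surjectivity, we will use a standard property of
generic initial spaces. We include the proof by generalized Wronskians. A subset
of $\N_0^{n-1}$ is an \textbf{order ideal} if it contains, with each of its points,
all componentwise smaller points.

\begin{Lemma}\label{orderideal}
Let $Z\subseteq A_N$ be a subspace. After a linear change of coordinates, $Z$ has
a complement spanned by monomials $t^\beta$ whose exponents
$(\beta_2,\dots,\beta_n)$ form an order ideal.
\end{Lemma}

\begin{proof}
Pair $A_N$ with the forms of degree $N$ in $\tau$ by
$(f,v)\mapsto f(\partial)\bullet v$. Choose a basis $f_1,\dots,f_c$ of $Z^\perp$,
and let $\mathbf f$ be the vector $(f_1,\dots,f_c)$ with $\tau_1=1$. Its entries
are linearly independent, so its derivatives $\mathbf f^{(\alpha)}$,
$\alpha\in\N_0^{n-1}$, span $\C(\tau_2,\dots,\tau_n)^c$.

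Fix a monomial order. Let $T$ be the set of those $\alpha$ for which
$\mathbf f^{(\alpha)}$ is not a combination, with rational functions as
coefficients, of the earlier derivatives. Then $|T|=c$. Differentiating such a
combination shows that $\alpha\notin T$ implies $\alpha+e_i\notin T$. Thus $T$ is
an order ideal.

Choose a point $z$ at which $\det(\mathbf f^{(\alpha)})_{\alpha\in T}\ne0$. After
the substitution $\tau_i\mapsto\tau_i+z_i\tau_1$ for $i\ge2$, we have $z=0$. Now
the monomials $t^\beta\in A_N$ with $(\beta_2,\dots,\beta_n)\in T$ pair
nondegenerately with $Z^\perp$, as required.
\end{proof}

\section{Application to generic signals}

For generic signals, the chain of models is governed by the comparison of the two
numbers in Proposition~\ref{genericrank}.

\begin{Th}\label{generic}
For every $n\ge2$, there is a constant $d_1$ with the following property. Let
$D\ge1$, let $p\in A_{\le D}$ be generic, and let $d,k\ge0$ be integers.
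\begin{enumerate}
\item[(a)] If $\Psi(d,k)\le h(D-k-2d)$, then $A_{\le k}\subseteq\B^d_p$.
\item[(b)] If $\Psi(d,k)>h(D-k-2d)$, and if $d\ge d_1$ and $D\ge2k+4d+4$, then
$\B^{d+1}_p\subseteq\C p+A_{<k}$.
\end{enumerate}
\end{Th}

For given $D$, only finitely many pairs $(d,k)$ satisfy one of the hypotheses. We
may therefore fix $d$ and $k$ in the proof.

\subsection{Trajectories that remain}

\begin{proof}[Proof of Theorem~\ref{generic}(a)]
The hypothesis implies $D\ge k+2d$. Let $P\in F_d\cap\ann(p)$. By
Lemma~\ref{decomposition}, we can write
\[
P=P'+\sum_{l\ge-2d}\ \sum_{a=0}^dP_{a,l}\,b_{d-a}(E),\qquad P_{a,l}\in U_{a,l+2a},
\]
where all terms of $P'$ have weight less than $-k-d$. Then
$P'\bullet p\in A_{<D-d-k}$.

Suppose that some $P_{a,l}$ with $l\le k$ is nonzero, and take $l$ minimal. The
component of degree $D-d-l$ of the equation $P\bullet p=0$ exhibits a nonzero
element of $\ker\mu_l$. But
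\[
\Psi(d,l)\le\Psi(d,k)\le h(D-k-2d)\le h(D-l-2d).
\]
So the maps $\mu_l$ with $-2d\le l\le k$ are injective for generic $p$, by
Proposition~\ref{genericrank}. This contradiction shows that only indices $l>k$
occur. As $P_{a,l}$ has weight $-a-l$, all terms of $P$ have weight less than
$-k$. Hence $P$ annihilates $A_{\le k}$.
\end{proof}

\subsection{Trajectories that disappear}

To simplify the notation in part (b), we replace $d+1$ by $d$. Thus we assume
\begin{equation}\label{hyp}
\Psi(d-1,k)>h(D-k-2d+2),\qquad D\ge2k+4d .
\end{equation}
Put $s=d+k$ and $N=D-s$. Let $\mathcal U$ be the space of all $P\in F_d$ such that
$P\bullet A_{\le D}\subseteq A_{\le N}$ and all terms of $P$ have weight less than
$-k$. It does not depend on $p$ or on the choice of linear coordinates.

\begin{Lemma}\label{surjective}
Assume \eqref{hyp}. If $d$ is large enough in terms of $n$, then
$\mathcal U\bullet p=A_{\le N}$ for generic $p\in A_{\le D}$.
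\end{Lemma}

\begin{proof}
Since $\partial_i\,\mathcal U\subseteq\mathcal U$, it suffices to show that the
components of degree $N$ of the elements of $\mathcal U\bullet p$ fill $A_N$. This
is an open condition on $p$, so we need only one example. Its lower components
will be generic and will fill most of $A_N$. The form $p_D$ is then chosen to fill
the rest. All $O$-constants depend only on $n$.

\emph{Step 1: The lower components.} For $1\le a\le d$, we have
$U_{a,k+2a}b_{d-a}(E)\subseteq\mathcal U$. So the components in question include
\[
Z=\mu_k\Bigl(\bigoplus_{a=1}^{d-1}U_{a,k+2a}\Bigr)\subseteq A_N,
\]
and $Z$ does not depend on $p_D$. The space in brackets has dimension
$\Psi(d-1,k)-h(k)$. By Proposition~\ref{genericrank} and \eqref{hyp}, we can fix
$p_0,\dots,p_{D-1}$ such that $\dim Z\ge h(N-d)-h(k)$. Then the codimension $c$ of
$Z$ satisfies
\[
c\le h(N)-h(N-d)+h(k)=O(dD^{n-2}+s^{n-1}).
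\]
Choose coordinates and an order ideal $T\subseteq\N_0^{n-1}$ with $|T|=c$ as in
Lemma~\ref{orderideal}.

\emph{Step 2: Covering $T$ by cubes.} Let $e=\lfloor s/(2n)\rfloor$ and
$e'=\lfloor d/(2n)\rfloor$. We assume $d\ge2n$, so that $e\ge e'\ge1$. Partition
$\N_0^{n-1}$ into the cubes $C_\gamma=e\gamma+\{0,\dots,e-1\}^{n-1}$. Let $S$ be
the set of all $\gamma$ such that $C_\gamma$ meets $T$, and write
$\mathbf 1=(1,\dots,1)$.

If all entries of $\gamma\in S$ are positive, then
$C_{\gamma-\mathbf 1}\subseteq T$. So there are at most $c/e^{n-1}$ such $\gamma$.
At most $(n-1)(D/e+1)^{n-2}$ elements of $S$ have a zero entry. As $d\le s\le D$,
we get $|S|=O((D/s)^{n-2})$. Moreover, $D-k-2d\ge D/2$, and \eqref{hyp} gives
\[
D^{n-1}=O(\Psi(d-1,k))=O(d^ns^{n-1}).
\]
Consequently,
\[
|S|=O\bigl(d^{\,n(n-2)/(n-1)}\bigr)=O\bigl(d^{\,n-1-1/(n-1)}\bigr).
\]
If $d$ is large enough in terms of $n$, it follows that $|S|\le(e')^{n-1}$.

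\emph{Step 3: The top component.} Let $\mathcal Q$ be the space of polynomials in
$n-1$ variables that have degree less than $e'$ in each variable. Its dimension is
$(e')^{n-1}$, and no nonzero element vanishes on a whole cube. We choose points
$\sigma'_\gamma\in C_{\gamma+\mathbf 1}$, for $\gamma\in S$, one after another. At
each stage, some nonzero element of $\mathcal Q$ vanishes at the earlier points,
and we take a new point at which it does not vanish. The evaluations at these
points are then linearly independent on $\mathcal Q$. So there are
$Q_\gamma\in\mathcal Q$ with value $1$ at $\sigma'_\gamma$ and value $0$ at the
other points.

Put $\sigma_\gamma=(D-|\sigma'_\gamma|,\sigma'_\gamma)$. Let $t^\beta\in A_N$ with
$(\beta_2,\dots,\beta_n)\in T\cap C_\gamma$. The last $n-1$ entries of
$\sigma_\gamma-\beta$ lie between $1$ and $2e-1$. So its first entry is at least
$s-2e(n-1)\ge0$. Thus $\sigma_\gamma\ge\beta$, and we may define
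\[
p_D=\sum_{\gamma\in S}t^{\sigma_\gamma}.
\]
The operator $\partial^{\sigma_\gamma-\beta}Q_\gamma(\theta_2,\dots,\theta_n)$ lies
in $F_d$ and has weight $-s$, so it belongs to $\mathcal U$. It maps $p_D$ to a
nonzero multiple of $t^\beta$, and the other components of $p$ into $A_{<N}$. These
monomials $t^\beta$ span a complement of $Z$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generic}(b)]
Assume \eqref{hyp} with $d$ as large as Lemma~\ref{surjective} requires, and let
$p$ be generic. We have to show that $\B^d_p\subseteq\C p+A_{<k}$.

For $|\beta|=k$, the polynomial $\partial^\beta b_d(E)\bullet p$ lies in
$A_{\le N}$. By Lemma~\ref{surjective}, there is $P_\beta\in\mathcal U$ with
\[
\partial^\beta b_d(E)-P_\beta\in F_d\cap\ann(p).
\]
Apply these operators to an element $q\in\B^d_p$ of degree $m\ge k$. Since
$P_\beta$ lowers degrees by more than $k$, we get
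$b_d(m)\,\partial^\beta\bullet q_m=0$ for all $|\beta|=k$. Hence $b_d(m)=0$. In
other words,
\begin{equation}\label{gap}
\B^d_p\text{ contains no polynomial of degree }m\text{ with }k\le m\le D-d .
\end{equation}

By Proposition~\ref{description}, it remains to show that $g\bullet p\in A_{<k}$
for every nonzero $g\in G_d$ without constant term. Let $o\ge1$ be the lowest
degree of a term of $g$. Suppose that $o<d$, and choose $j$ with $d\le jo<2d$. As
$G_d$ is an algebra, $g^j\bullet p\in\B^d_p$. By \eqref{compressed}, this
polynomial has degree exactly $D-jo$, which contradicts \eqref{gap}. So $o\ge d$.
Then $g\bullet p\in A_{\le D-d}$, and \eqref{gap} gives $g\bullet p\in A_{<k}$.
\end{proof}

\subsection{The generic degree of variance}

\begin{Corollary}\label{threshold}
Fix $n\ge2$, and let $d_0$ be the least integer $d\ge0$ with
\[
\sum_{a=0}^dh(a)\,h(2a)>h(D-2d).
\]
If $D$ is large enough, a generic $p\in A_{\le D}$ satisfies
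$\delta(p)\in\{d_0,d_0+1\}$. Moreover, $d_0=d_*+O(1)$ as $D\to\infty$, where
\[
d_*=\Bigl((2n-1)\,(n-1)!\,(D/2)^{n-1}\Bigr)^{\frac1{2n-1}} .
\]
\end{Corollary}

\begin{proof}
For $1\le d\le\sqrt D$ and large $D$, we have
\[
\Psi(d,0)=\frac{2^{n-1}d^{2n-1}}{(2n-1)\,(n-1)!^2}\bigl(1+O(1/d)\bigr),\qquad
h(D-2d)=\frac{D^{n-1}}{(n-1)!}\bigl(1+O(d/D)\bigr).
\]
The quotient of these numbers increases with $d$ and equals
$(d/d_*)^{2n-1}(1+O(1/d))$. Since $d_*=o(\sqrt D)$, we get $d_0=d_*+O(1)$. In
particular, $d_0\ge\max\{d_1,1\}$ and $D\ge4d_0+4$ for large $D$.
Theorem~\ref{generic} with $k=0$ now gives $1\in\B_p^{d_0-1}$ and
$\B_p^{d_0+1}=\C p$.
\end{proof}

\begin{ex}
For $n=2$, the number $d_0$ is the least $d$ with
\[
\tfrac16(d+1)(d+2)(4d+3)>D-2d+1,
\]
and $d_*=(3D/2)^{1/3}$. So generic signals in two variables need coefficients of
degree about $D^{1/3}$, while the signals of Theorem~\ref{lower} need degree
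greater than $D/18$.
\end{ex}

\begin{remark}
Theorem~\ref{generic} also shows how fast the models shrink before they become
exact. Fix $n\ge2$ and $0<\varepsilon<1$, let $d\to\infty$ with $d=o(d_*)$, and put
$k_*=D\,(n!/d^n)^{1/(n-1)}$. Then $d=o(k_*)$ and $k_*=o(D)$. For $k$ of the order
of $k_*$, it follows that $\Psi(d,k)/h(D-k-2d)\sim(k/k_*)^{n-1}$. Hence, eventually,
a generic $p$ satisfies
\[
\C p+A_{\le(1-\varepsilon)k_*}\ \subseteq\ \B^d_p\ \subseteq\
\C p+A_{\le(1+\varepsilon)k_*} .
\]
\end{remark}

\section{Polynomial-exponential signals and the difference algebra}

In \cite{SLZ}, the VMPUM is also constructed over the difference algebra
$\mathcal S_n=A\langle\Delta_1,\dots,\Delta_n\rangle$, which acts on $\C^{\N_0^n}$
by $(\Delta_i\bullet w)(t)=w(t+e_i)-w(t)$. The discrete model of degree $d$ is
defined as before, using the operators $t^\alpha\Delta^\beta$ with $|\alpha|\le d$.
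Although the equations depend on the algebra, the chain of models does not.

\begin{Proposition}\label{discrete}
Let $0\ne p\in A$, $d\ge0$ and $\rho\in\C^n$.
\begin{enumerate}
\item The continuous model of degree $d$ of $p\,e^{\rho\cdot t}$ is
$\B^d_p\,e^{\rho\cdot t}$.
\item If all $\rho_i$ are nonzero, the discrete model of degree $d$ of $p\,\rho^t$
is $\B^d_p\,\rho^t$.
\end{enumerate}
\end{Proposition}

\begin{proof}
As in \cite{SLZ}, the exponential factor is removed by the automorphisms
$\partial_i\mapsto\partial_i-\rho_i$ and
$\Delta_i\mapsto\rho_i^{-1}(\Delta_i-\rho_i+1)$, respectively. They fix the $t_i$
and preserve the degree of the coefficients. So it remains to determine the
discrete model of $p$ itself.

Let $D=\deg p$. A sequence annihilated by all $\Delta^\beta$ with $|\beta|=D+1$
belongs to $A_{\le D}$, by Newton's interpolation formula. On $A_{\le D}$, we have
$\Delta_i=e^{\partial_i}-1$ and $\partial_i=\log(1+\Delta_i)$, and both series
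terminate. Hence differential and difference operators with coefficients of degree
at most $d$ induce the same maps $A_{\le D}\to A$. The two models therefore
coincide.
\end{proof}

Thus Theorems~\ref{upper}, \ref{lower} and \ref{generic} and
Corollary~\ref{threshold} carry over to these settings.

\section*{Conclusion}

Bounding the degree of the coefficients gives a chain of models between the MPUM
and the VMPUM of a scalar polynomial signal. This chain is the same for
differential and for difference equations. In one variable, it reaches the VMPUM
after at most one step. For a fixed number $n\ge2$ of variables and signals of
degree at most $D$, the number of steps has order $D$ in the worst case and order
$D^{(n-1)/(2n-1)}$ in the generic case.

Some finer questions remain open. In the worst case, we have only placed the
asymptotic ratio of $\delta(p)$ to $D$ between $1/18$ and $1/2$. In the generic
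case, we have not decided between $d_0$ and $d_0+1$, and we have not made the
constant $d_1$ explicit. It would also be of interest to extend
Theorem~\ref{generic} to several signals with several components.

\end{document}
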